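# One proof for two conversion checkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand certified a type-directed and an untyped conversion checker for Martin-Löf type theory with η-laws for functions and pairs, under explicit meta-theoretic assumptions. Injectivity of type constructors makes positive answers correct. With term-level injectivities as well, negative answers are correct. With normalisation in place of these, the checkers terminate. We give a simpler proof of this theorem. The two checkers turn out to be two ways of choosing between the same two moves, and we certify the moves once. Termination follows from a single measure, with no strengthening lemma. Of the term-level assumptions, only those on neutral terms are needed.

## 1 Introduction

**Kernels and their assumptions.** The correctness of a dependent type checker depends on properties of its type theory, and some of these are expensive. Normalisation, in particular, implies consistency. It is therefore useful to know which guarantee about a checker needs which property. Lennon-Bertrand [10] answers this question for three guarantees:

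- *positive soundness*: an accepted judgment is derivable;
- *negative soundness*: a rejected judgment is not derivable;
- *termination*: the checker accepts or rejects.

**Two checkers.** He studies two conversion algorithms. The *typed* one applies an η-law whenever the type has one. The *untyped* one does so only when it meets an abstraction or a pair. Each gets its own proofs of the three guarantees. Termination of the untyped algorithm is the delicate point. Its recursion does not follow the η-long normal form, and [10] bridges the gap with a strengthening theorem for the algorithm.

**One argument.** Our proof rests on two remarks. First, view a neutral term as a skeleton with a list of arguments. Then every step of either algorithm is one of two moves: *observe* both terms, by applying or projecting them, or *match* their skeletons and compare their arguments. One lemma on these moves gives both kinds of soundness.

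Second, the arguments of a neutral *n* are also arguments of *n x*, and of the first projection of *n*. So skipping an η-expansion only jumps further down the same normalisation derivation. The height of that derivation bounds every sequence of moves.

**Summary of results.** The theory is that of [10]. It has Π- and Σ-types with η, one universe, an empty type, natural numbers and identity types, with large elimination. Sec. 2.2 states the four assumptions: injectivity of type constructors (**Inj**), completeness of neutral comparison at positive types (**Neu₊**) or at all types (**Neu**), and deep normalisation (**Norm**).

**Theorem 1** (after [10, Fig. 1]). *Take either conversion algorithm, or the bidirectional type checker built on it, on inputs that satisfy its precondition. It has each guarantee below under the assumptions listed.*

| | Positive soundness | Negative soundness | Termination |
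|---|---|---|---|
| Typed conversion | Inj | Inj, Neu₊ | Inj, Norm |
| Untyped conversion | Inj | Inj, Neu | Inj, Norm |

In [10], negative soundness also assumes injectivity of term constructors, which we derive from Inj. We use no lemma of [10], and no model or logical relation. Unlike the original, our proof has not been mechanised.

Sec. 2 presents the theory, Sec. 3 the algorithms, and Sec. 4 the proof. Sec. 5 compares it with earlier work.

## 2 The type system and its properties

### 2.1 Definitions

**Typing.** We write Γ ⊢ A : ⋆ for "A is a type", so that types and terms share the judgments Γ ⊢ t : T and Γ ⊢ t ≅ t′ : T. A *classifier* T is a type or the symbol ⋆, which is not a term. We write eliminations postfix, as m·e, and call m the *scrutinee*.

Fig. 1 has one *row* for each term former. In it, s is 𝒰 or ⋆, and a well-formed ambient context Γ is implicit. Subterms in braces are *annotations*. A metavariable that occurs in a constructor or elimination row, but not in its term, is a *hidden parameter*. These are B for λ, A and B for application and projections, and b for J.

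| Term | Premises, in order | Classifier |
|---|---|---|
| x | (x : A) ∈ Γ | A |
| 𝒰 | | ⋆ |
| ℕ, ⊥ | | s |
| Πx:A.B, Σx:A.B | A : s; x:A ⊢ B : s | s |
| Id(A,a,b) | A : s; a : A; b : A | s |
| 0 | | ℕ |
| S(t) | t : ℕ | ℕ |
| refl{A,a} | A : ⋆; a : A | Id(A,a,a) |
| λx:A.t | A : ⋆; x:A ⊢ t : B | Πx:A.B |
| (a,b){A,x.B} | A : ⋆; x:A ⊢ B : ⋆; a : A; b : B[a] | Σx:A.B |
| m·app(u) | m : Πx:A.B; u : A | B[u] |
| m·π₁ | m : Σx:A.B | A |
| m·π₂ | m : Σx:A.B | B[m·π₁] |
| m·recℕ(x.P, z, x.y.r) | m : ℕ; x:ℕ ⊢ P : ⋆; z : P[0]; x:ℕ, y:P ⊢ r : P[S(x)] | P[m] |
| m·rec⊥(x.P) | m : ⊥; x:⊥ ⊢ P : ⋆ | P[m] |
| m·J{A,a}(x.y.P, h) | A : ⋆; a : A; m : Id(A,a,b); x:A, y:Id(A,a,x) ⊢ P : ⋆; h : P[a, refl{A,a}] | P[b,m] |

*Figure 1. The typing rules. Here and in Sec. 3 we follow the appendix of [10], correcting evident misprints.*

There are two more typing rules. *Conv* replaces a type by a convertible one, and *El* passes from the classifier 𝒰 to ⋆. Conversion is generated by reflexivity, symmetry, transitivity, Conv, El, a congruence rule for each row, the typed β-rules for the redexes below, and the η-rules

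> f ≅ λx:A. f·app(x) : Πx:A.B and p ≅ (p·π₁, p·π₂){A,x.B} : Σx:A.B.

We use the usual *structural facts*. They are routine rule inductions that involve no injectivity (see [9] for the method).

- Judgments are stable under well-typed substitution, hence under renaming, weakening and conversion of the context.
- Substituting convertible terms into convertible terms gives convertible terms.
- In a derivable judgment the context and type are well-formed, and both sides of a conversion are well-typed (*validity*).

**Reduction and normal forms.** The redexes are the following, with arbitrary annotations.

- (λx:A.t)·app(u) ⇝ t[u]
- (a,b)·π₁ ⇝ a and (a,b)·π₂ ⇝ b
- 0·e ⇝ z and S(t)·e ⇝ r[t, t·e], where e = recℕ(x.P, z, x.y.r)
- refl·J(x.y.P, h) ⇝ h

Weak-head reduction adds the rule that m ⇝ m′ implies m·e ⇝ m′·e. It is deterministic and stable under renaming.

A *neutral* is a term x·e₁⋯eₖ with k ≥ 0. A *constructor term* is a term that is neither a variable nor an elimination. A *whnf* is a neutral or a constructor term, and "the whnf of t" is the whnf to which t reduces, if any. A *canonical type* is a neutral or a term headed by a type former (𝒰, ℕ, ⊥, Π, Σ, Id). It is *negative* if headed by Π or Σ, and *positive* otherwise.

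### 2.2 Meta-theory

**Property 2 (Inj).** *Let T and T′ be canonical types with Γ ⊢ T ≅ T′ : ⋆. Then either both are neutral and Γ ⊢ T ≅ T′ : 𝒰, or they have the same type former and pairwise convertible subterms. The contexts and classifiers of these conversions are given by the row of T, with s = ⋆.*

Every entry of Theorem 1 includes this property. **We assume Inj in all that follows.**

**Lemma 3 (Inversion).**

1. *If Γ ⊢ t : T with T ≠ ⋆, then the premises of the row of t hold, with s = 𝒰 and some hidden parameters, and T is convertible to the type in that row. If Γ ⊢ t : ⋆ and t is headed by a type former, the premises hold with s = ⋆. Any other t : ⋆ has type 𝒰.*
2. *The hidden parameters and the type of a term are unique up to conversion.*
3. *If a constructor term has a canonical type W, then W has the same head as the type in its row. In particular, a well-formed type in whnf is canonical.*
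4. *Let m·e be well-typed, and let V be a type of m in whnf. Then V has the head that the row requires, and (1) holds with the hidden parameters read off V.*

*Proof.* (1) A typing derivation ends with a row, then some uses of Conv, and possibly El. If El is applied to a type former, apply it instead to the premises with classifier s.

(2) Use induction on the term. The type in a row is determined by Γ, the term and the hidden parameters. For λ, the hidden parameter is a type of the body. For an elimination, the hidden parameters are subterms of a canonical type of the scrutinee. The induction hypothesis, followed in the second case by Inj, makes them unique.

(3) The first claim follows from (1) and Inj. For the second, a constructor term t : ⋆ that is not headed by a type former would have type 𝒰, which the first claim excludes.

(4) By (3), V is canonical. By (2), it is convertible to the type that the row gives to m. By Inj, the two have the same head and convertible subterms. The structural facts transport the premises. ∎

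**Lemma 4 (Preservation).** *If Γ ⊢ t : T and t reduces to t′, then Γ ⊢ t ≅ t′ : T.*

*Proof.* It suffices to treat one step. By Lemma 3(1) and El, we may assume T ≠ ⋆. Steps in a scrutinee follow by induction and congruence.

For a redex c·e, invert the typing of c, and apply Lemma 3(4) with V the type in the row of c. This gives the premises of the β-rule, at a type convertible to T. For J there is one more step. From Id(A′,a′,a′) ≅ Id(A,a,b), Inj gives A′ ≅ A and a ≅ a′ ≅ b, so congruence first replaces refl{A′,a′} by refl{A,a}. ∎

**Taking a normal form apart.** A *goal* is an expression Γ ⊢ t ≟ t′ : T. It is *well-formed* if Γ ⊢ t : T and Γ ⊢ t′ : T. It is *true* if Γ ⊢ t ≅ t′ : T. We identify goals that differ by conversion of Γ and T.

**Definition 5.** Let Γ ⊢ w : T with w a whnf.

- If T ≅ Πx:A.B, the *observation* of w is the judgment Γ, x:A ⊢ w·app(x) : B. If T ≅ Σx:A.B, its observations are Γ ⊢ w·π₁ : A and Γ ⊢ w·π₂ : B[w·π₁].
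- The term w is *rigid* if it is neither an abstraction nor a pair. The *arguments* of a rigid constructor term are its immediate subterms, except annotations. Those of x·e₁⋯eₖ are the immediate subterms of e₁, …, eₖ, except annotations, from left to right. Deleting arguments and annotations leaves the *skeleton*.
- For rigid w, inversion (repeated along a neutral) gives a premise Γᵢ ⊢ uᵢ : Tᵢ for each argument uᵢ. These are the *argument judgments* of w.
- If w′ has the same skeleton as w, and arguments u′ᵢ, the *argument goals* of (w, w′) are Γᵢ ⊢ uᵢ ≟ u′ᵢ : Tᵢ. We say that w *matches* w′ if the skeletons agree and all these goals are true.

By Inj and Lemma 3(2), observations and argument judgments are unique up to conversion of their contexts and classifiers. The contexts and classifiers of the argument goals do not depend on w′.

**Lemma 6 (Injectivity of term constructors).** *Let Γ ⊢ w ≅ w′ : T, with w and w′ rigid and not both neutral. Then w matches w′.*

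*Proof.* By inversion, T is ⋆ or is convertible to 𝒰, ℕ or an identity type. Lemma 3(3) gives the possible constructors in each case. At ⋆, the claim is Inj.

At 𝒰, El and Inj show that the terms match at ⋆. It remains to prove:

> If Γ ⊢ A ≅ B : ⋆ and one of A, B has type 𝒰, then Γ ⊢ A ≅ B : 𝒰.

Use induction on the conversion. Reflexivity, symmetry and El are immediate. For transitivity, start with the half whose outer term has type 𝒰. By validity the middle term then has type 𝒰, so the induction hypothesis applies to the other half. For a congruence, inversion and context conversion show that in each premise at ⋆, one side has type 𝒰. Apply the induction hypothesis, then the same congruence with s = 𝒰.

At ℕ, let e = recℕ(x.𝒰, ℕ, x.y.⊥). The types w·e and w′·e are convertible. Now 0·e ≅ ℕ and S(t)·e ≅ ⊥, while n·e is neutral if n is. By Inj, w and w′ are both 0 or both successors. In the second case, applying recℕ(x.ℕ, 0, x.y.x) shows that their arguments are convertible.

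At Id(A,a,b), the eliminator J{A,a}(x.y.𝒰, ℕ) separates refl from neutrals in the same way. So both terms are refl, which has no arguments. ∎

**Neutrals.** For two neutrals, the corresponding statement is an assumption.

**Property 7 (Neu and Neu₊).** *Neu: if Γ ⊢ n ≅ n′ : T for neutrals n, n′ and a type T, then n matches n′. Neu₊ is the restriction of Neu to positive canonical types T.*

In [10, Properties 7 and 9] the conclusion is written Γ ⊢ n ∼ n′ : T. That relation is generated by reflexivity on variables, conversion of T, and the congruences for eliminations, with scrutinees related by ∼. For well-typed n, induction on it with Lemma 3(4) shows that n : T and that n matches n′. So the assumptions of [10] imply ours.

**Normalisation.** We define inductively when a derivable judgment Γ ⊢ t : T is *deeply normalising*. We require that t has a whnf w, that T has a whnf W (with W = ⋆ if T = ⋆), and that one of the following holds.

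- W is negative, and the observations of w at W are deeply normalising.
- W is not negative, w is rigid, and its argument judgments are deeply normalising, for some choice of hidden parameters.

This is [10, Definition 10] with its auxiliary judgment for neutrals unfolded. That definition reads the hidden parameters off reduced types of scrutinees, which is a valid choice by Lemmas 3(4) and 4.

**Property 8 (Norm).** *Every derivable judgment Γ ⊢ t : T is deeply normalising.*

## 3 The algorithms

We recall the algorithms of [10]. Calls are made from left to right, and a rejection is propagated at once. On configurations that we do not list, such as an abstraction compared with a pair, an algorithm may be undefined. We shall see that these are never reached.

**Reduction.** Whnfs are computed by a stack machine. A state (t, ε), with ε a list of eliminators, stands for the term t·ε.

- If t = m·e, the machine pushes e and continues with m.
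- If t forms a redex with the top of the stack, it contracts that redex.
- If t is a variable, or a constructor term with an empty stack, it returns t·ε.

A push preserves t·ε and shrinks t. A contraction is one step of ⇝. In any state not listed, t·ε is neither reducible nor a whnf. So any result is the whnf of the input. Conversely, the machine finds that whnf if it exists, by induction on the number of reduction steps and then on t.

**Typed conversion.** The input is a goal Γ ⊢ t ≟ t′ : T, and the precondition is that it is well-formed. The algorithm reduces t, t′ and T to whnfs w, w′ and W.

1. If W = Πx:A.B, it compares w·app(x) with w′·app(x) at B, in Γ, x:A. If W = Σx:A.B, it compares the first projections at A, then the second projections at B[w·π₁].
2. Otherwise, if w and w′ are neutral, it calls ne(w, w′), and accepts if that call returns a type.
3. Otherwise, it rejects unless w and w′ have the same constructor. If they do, it compares their arguments, in the contexts and at the classifiers given by the row of w.

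The subroutine ne infers a type. On (x, x) it returns the type of x in Γ. On (m·e, m′·e′), with e and e′ of the same kind, it calls ne(m, m′), reduces the result, and reads off the hidden parameters. It then compares the arguments of e and e′ as the row of m·e prescribes, and returns the type in that row. It rejects all other pairs of neutrals.

**Untyped conversion.** The precondition is the same, but the algorithm sees only t and t′. It reduces them to whnfs.

1. If one is an abstraction and the other an abstraction or a neutral, it compares their bodies. The body of a neutral n is taken to be n·app(x).
2. If one is a pair and the other a pair or a neutral, it compares their components. Those of a neutral are its projections.
3. If both are rigid, it follows cases 2 and 3 of typed conversion, omitting every computation on contexts and types.

**Bidirectional typing.** The precondition is that Γ is well-formed, and so is the input type if there is one.

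- *Inference* rejects 𝒰 and undeclared variables. Otherwise it processes the row of the term with s = 𝒰, and returns the type in that row.
- *Checking against a type T* infers a type V and calls conversion on Γ ⊢ V ≟ T : ⋆.
- *Checking against ⋆* processes the row with s = ⋆ if the term is headed by a type former. Otherwise it infers a type, reduces it, and rejects unless the result is 𝒰.

To process a row, the algorithm takes its premises in order.

- For the body of a λ, it infers a type, which becomes B.
- For a premise with classifier s = 𝒰, or the scrutinee of app, πᵢ or J, it infers a type and reduces it. It rejects if the head is not the required one, and otherwise reads off the hidden parameters. For J, it also calls conversion to compare the first two components of that type with the annotations.
- It checks every other premise.

## 4 Properties of the algorithms

### 4.1 Two moves

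**Definition 9.** Let Γ ⊢ t ≟ t′ : T be a well-formed goal whose terms have whnfs w and w′.

- The move **Observe** is available if T is convertible to a negative type. Its *subgoals* pair each observation w·e of w with the term w′·e.
- The move **Match** is available if w and w′ are rigid. It *clashes* if their skeletons differ. Otherwise its subgoals are the argument goals of (w, w′).

**Lemma 10.** *Consider a move on a well-formed goal G with classifier T. If it does not clash, let G₁, …, Gₖ be its subgoals.*

- *(a) If G₁, …, Gᵢ₋₁ are true, then Gᵢ is well-formed.*
- *(b) If the move does not clash and all its subgoals are true, then G is true.*
- *(c) Conversely, if G is true, the move does not clash and all its subgoals are true. For Match on two neutrals, this part assumes Neu₊ if T is ⋆ or convertible to a positive type, and Neu otherwise.*

*Proof.* By preservation, we may replace the two terms by their whnfs w and w′.

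*Observe.* Part (a) follows from the typing rules. For the second projection, the truth of G₁ gives B[w′·π₁] ≅ B[w·π₁]. Part (b) is the η-rule on both sides, with the congruence for λ or for pairs in between. Part (c) is the congruence for the eliminators.

*Match, part (c).* Unless both terms are neutral, this is Lemma 6. For two neutrals it is Property 7. If T = ⋆, we first use Inj to obtain their conversion at the positive type 𝒰.

*Match, parts (a) and (b).* Every row of Fig. 1 has the following feature. The context and classifier of an argument are built only from the annotations, the hidden parameters and the preceding arguments. The structural facts therefore give:

> (R) Take two instances of one row whose premises hold in Γ. Suppose their scrutinees, annotations and hidden parameters are pairwise convertible. If their first i−1 arguments are pairwise convertible, then the goal for the i-th is well-formed. If all their arguments are, then the congruence rule makes the two terms convertible.

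For constructor terms, (R) applies directly. There are no scrutinees or hidden parameters. The only annotations are those of refl, and they are convertible by Inj, since Id(A,a,a) ≅ T ≅ Id(A′,a′,a′).

For neutrals, use induction on the common skeleton. In this induction we assume only that each neutral has some type, and (b) concludes that they are convertible at every type of the left one. For a variable, use reflexivity.

For m·e and m′·e′, the argument goals of (m, m′) come first, and the induction hypothesis covers them. Suppose they are all true. Let V and V′ be the types that the two rows give to m and m′. Then m ≅ m′ : V, so both are types of m′, and V ≅ V′. The annotations and hidden parameters are subterms of V and V′, so Inj makes them pairwise convertible. Now (R) covers the remaining goals and the conclusion.

If T = ⋆, the neutrals have type 𝒰, and we finish with El. ∎

**Lemma 11.** *On a well-formed goal, each conversion algorithm plays a move. That is, it rejects if the move clashes, and otherwise calls itself on the subgoals in order, accepting if all these calls accept. Outside these calls, it can fail to proceed only by reducing a well-typed term or type that has no whnf. The typed algorithm plays Match only if the classifier is ⋆ or convertible to a positive type.*

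*Proof.* In the typed algorithm, W is ⋆ or a canonical type convertible to T, by Lemmas 4 and 3(3). If W is negative, the algorithm plays Observe. Otherwise both terms are rigid by Lemma 3, and case 3 is Match by definition.

In case 2, ne descends through both neutrals before doing anything else. So it rejects at once if their skeletons differ. If they agree, it then works back through the prefixes m of w. By induction on m, the type it returns for m is a type of m. Indeed, by Lemmas 4 and 3(4), the whnf of such a type has the required head and supplies valid hidden parameters for the next elimination. Hence the calls are the argument goals, in order.

For the untyped algorithm, we keep track of Γ and T in the proof. If both terms are rigid, it plays Match in the same way. Otherwise one of them is an abstraction or a pair. By Lemma 3, T is then convertible to a negative type, and the other term is of the same kind or neutral. The algorithm plays Observe, except that it contracts the redexes (λx:A.t)·app(x) and (a,b)·πᵢ before the call. This makes no difference, because a call depends on its terms only through their whnfs. ∎

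Some rules of [10] compare the codomains of two Π- or Σ-types under the right-hand domain instead of the left-hand one. This gives the same goal once the preceding subgoal is true. Below we consider a call only when the preceding subgoals are known to be true, so both conventions are covered.

### 4.2 Soundness

From here on, "the algorithm" means either conversion algorithm.

**Proposition 12 (Positive soundness).** *Assume Inj. If the algorithm accepts a well-formed goal, that goal is true.*

*Proof.* Use induction on the depth of the run. The move did not clash, and every subgoal was accepted. Take the subgoals in order. Each is well-formed by Lemma 10(a), and hence true by the induction hypothesis. Conclude by Lemma 10(b). ∎

**Proposition 13 (Negative soundness).** *Assume Inj, with Neu₊ for the typed algorithm and Neu for the untyped one. Then the algorithm never rejects a true goal.*

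*Proof.* Use induction on the depth of a rejecting run on a true goal. By the last sentence of Lemma 11, the assumptions suffice for Lemma 10(c). So the move does not clash, and every call is on a true goal. By the induction hypothesis none of these calls rejects, which is a contradiction. ∎

### 4.3 Termination

**Definition 14.** Let 𝒥 be a derivable judgment Γ ⊢ t : T. A *weakening* of 𝒥 is a judgment Δ ⊢ t[ρ] : T⁺, where ρ is a well-typed renaming of Γ into a well-formed context Δ, and T⁺ is convertible to T[ρ] (or both are ⋆). We say that 𝒥 *has bound k* if some weakening of 𝒥 has a deep normalisation derivation of height at most k.

Heights are positive. Weakenings compose, so if a weakening of 𝒥 has bound k, then so does 𝒥. In particular, bounds are invariant under conversion of Γ and T.

**Lemma 15 (Descent).** *Let Γ ⊢ t : T have bound k, and let w be the whnf of t. Then every observation and every argument judgment of w has bound k−1.*

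*Proof.* Use induction on k. Let Δ ⊢ t[ρ] : T⁺ witness the bound. The whnf of t[ρ] is v = w[ρ]. Observations and argument judgments are stable under renaming and unique up to conversion. So each one for w has the corresponding one for v as a weakening, and it suffices to bound those of v. Let W be the whnf of T⁺.

If W is not negative, then by Inj there are no observations. The argument judgments are the premises of the derivation, so they have bound k−1.

If W is negative, the observations are the premises, so they have bound k−1. If v also has argument judgments, it is rigid, and so neutral by Lemma 3(3). The first premise then concerns v·app(x) or v·π₁. This term is again neutral, and its argument judgments begin with weakenings of those of v. By the induction hypothesis for that premise, they have bound k−2. ∎

**Proposition 16 (Termination).** *Assume Inj and Norm. The algorithm accepts or rejects every well-formed goal Γ ⊢ t ≟ t′ : T.*

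*Proof.* By Norm, the left judgment Γ ⊢ t : T has some bound k. Use induction on k. The reductions of Lemma 11 all succeed, again by Norm.

A subgoal is called only after its predecessors have been accepted. These are true by Lemma 10(a) and Proposition 12, so the subgoal is well-formed. Its left judgment has bound k−1 by Lemma 15. Hence each of the finitely many calls returns. ∎

**The subroutine ne.** The same arguments apply to ne, called directly on two well-typed neutrals. It plays Match, and the neutral case of Lemma 10(a, b) did not need a common type. If it succeeds, the neutrals are convertible at their type, which is unique up to conversion and which the typed version returns. Under the assumptions of Proposition 13, it rejects only neutrals that do not match. Under Norm, it terminates.

### 4.4 Typing

**Proposition 17.** *Assume Inj, and take a positively sound conversion algorithm. Then bidirectional typing is positively sound. If the conversion algorithm is also negatively sound, so is typing. If it terminates and Norm holds, typing terminates.*

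For inference, soundness means that a returned type is a type of the term, and that a rejected term has no type.

*Proof.* Each claim is proved by induction on the term, treating inference before checking.

In Fig. 1, the context of a premise, and any classifier it is checked against, are well-formed once the earlier premises hold. Inferred types are well-formed by the induction hypothesis and validity. So each recursive call satisfies its precondition, each conversion goal is well-formed, and only well-formed types are reduced. A premise that passes its test is derivable, by the induction hypothesis, preservation, positive soundness of conversion and Conv. Applying the row, followed for checking by Conv or El as needed, gives positive soundness.

Termination follows, because the recursion is structural and all these reductions and conversion calls return.

For negative soundness, suppose the term has a type, or has the given classifier. By Lemma 3(1), the premises that the algorithm processes are derivable. By Lemma 3(2–4) and Inj, the tests on heads succeed, and the premises hold for the hidden parameters that it reads off. So no recursive call rejects. Each conversion goal compares two types of one term, or, for J, corresponding subterms of two such types. It is true by Lemma 3(2) and Inj, so it is not rejected. ∎

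Propositions 12, 13, 16 and 17 prove Theorem 1.

### 4.5 Equivalence of the two algorithms

Theorem 1 needed no translation between the algorithms. The moves also give a short proof of their equivalence [10, Sec. 4.3].

**Proposition 18.** *Assume Inj, and let G be well-formed. If the typed algorithm accepts G, so does the untyped one. Under Norm, the converse holds.*

*Proof.* We claim that, for any move on G, the untyped algorithm accepts G if and only if the move does not clash and it accepts all the subgoals. For the move that it plays itself, this is Lemma 11. The only other possibility is Observe on two neutrals n and n′. On a subgoal n·e ≟ n′·e of that move, the algorithm compares n with n′, and then at most x with x. This proves the claim.

Now use induction on the typed run, whose subgoals are well-formed by Lemma 10(a) and Proposition 12. By the claim, if that run accepts, the untyped algorithm accepts. If that run rejects, the untyped algorithm does not accept. Under Norm, one of the two happens. ∎

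With de Bruijn indices, the claim uses that shifting both inputs does not change the answer of the untyped algorithm. The proof of Theorem 1 does not use this fact, because its renamings are explicit in Definition 14.

## 5 Conclusion and related work

**The original proof.** The theorem and its division into three guarantees are due to Lennon-Bertrand [10]. So are the ideas that each step replaces a goal by equivalent subgoals, and that termination follows deep normalisation. Our proof removes the following parts of his argument.

- **The second certification.** For each algorithm, [10] relates the function to an inductive judgment, proves that judgment sound, and then proves negative soundness and termination. These eight results become Propositions 12, 13 and 16.
- **The intermediate judgments.** The algorithmic judgments, their rule-by-rule preservation lemmas and the generated induction principle are replaced by Lemmas 10 and 11.
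- **Strengthening.** The untyped termination proof of [10] shows that removing unused variables does not affect the algorithm. Lemma 15 only ever moves judgments into larger contexts, and does not mention an algorithm.
- **One assumption.** Injectivity of term constructors, including at the universe, is proved in Lemma 6.

Propositions 12, 13 and 16 use the algorithms only through Lemma 11. They therefore hold for any policy of choosing between the two moves, with Neu as the assumption for negative soundness.

**Borrowed ideas.** Term-directed η is due to Coquand [6], and was extended to pairs by Abel and Coquand [1]. The type-directed algorithm comes from [9, 2, 3]. Bauer and Petković Komel [4] prove soundness of a generic equality checker uniformly in the shape of the rules, as we do in (R). Allowing a renaming in Definition 14 is in the spirit of Kripke logical relations. In Lemma 6, the use of the eliminator at ℕ is from [10]. We recall the auxiliary statement for 𝒰 from the Agda development accompanying [2].

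**Other approaches.** Goguen [8] and Liu and Weirich [11] justify untyped algorithms by syntactic arguments about normalising terms. Felicissimo, Lennon-Bertrand and Leray [7] justify several checkers from reduction-free normalisation. They obtain completeness of the untyped checker by translating derivations of a checker that computes types, as in [10].

The comparison of whnfs in [7] is essentially our matching. For their theory, their key lemma derives both Neu₊ and the analogue of Lemma 6 from Inj. It needs a rewriting theory of parallel β-reduction and η-expansion, which we do not use. Carneiro et al. [5] prove injectivity of type constructors without normalisation. Both results help to discharge assumptions like those of Theorem 1.

**Limits and future work.** Like [10], we do not treat a unit type with η or definitional proof irrelevance, for which Neu fails. Our proof of Lemma 6 uses the fact that there is a single universe. A natural next step is to mechanise the argument, with Fig. 1 represented as data so that (R) is proved once.

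## References

1. A. Abel and T. Coquand. Untyped algorithmic equality for Martin-Löf's logical framework with surjective pairs. *Fundamenta Informaticae* 77(4), 2007.
2. A. Abel, J. Öhman and A. Vezzosi. Decidability of conversion for type theory in type theory. *Proc. ACM Program. Lang.* 2 (POPL), 2018.
3. A. Adjedj, M. Lennon-Bertrand, K. Maillard, P.-M. Pédrot and L. Pujet. Martin-Löf à la Coq. *CPP*, 2024. arXiv:2310.06376.
4. A. Bauer and A. Petković Komel. An extensible equality checking algorithm for dependent type theories. *Logical Methods in Computer Science* 18(1), 2022. arXiv:2103.07397.
5. M. Carneiro, T. Coquand, A. Frabetti Mathieu, M. Lennon-Bertrand, P.-A. Melliès and S. Weirich. Definitional inversion, without normalisation. arXiv:2607.13662, 2026.
6. T. Coquand. An algorithm for testing conversion in type theory. In *Logical Frameworks*, Cambridge University Press, 1991.
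7. T. Felicissimo, M. Lennon-Bertrand and Y. Leray. From reduction-free to algorithmic normalisation in dependent type theory. arXiv:2612.35042, 2026.
8. H. Goguen. Justifying algorithms for βη-conversion. *FoSSaCS*, 2005.
9. R. Harper and F. Pfenning. On equivalence and canonical forms in the LF type theory. *ACM Trans. Comput. Logic* 6(1), 2005.
10. M. Lennon-Bertrand. What does it take to certify a conversion checker? *FSCD*, LIPIcs 337, 27:1–27:23, 2025. Extended version: arXiv:2502.15500.
11. Y. Liu and S. Weirich. Algorithmic conversion with surjective pairing: a syntactic and untyped approach. *Proc. ACM Program. Lang.* (POPL), 2026. doi:10.1145/3776672.
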